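# The Limiting Finite Precision Behavior of the Gauss-Seidel Method for Model Neumann and Dirichlet Problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Error bounds for stationary iteration on a singular system allow a forward error proportional to the condition number and a null space error that grows linearly with the number of iterations. We determine what actually happens when the Gauss-Seidel method is applied, in binary arithmetic with rounding to nearest, to the discrete Laplacian on a cube. The results are asymptotic, for mesh size $1/N\to0$ and unit roundoff $u=o(N^{-2})$. They hold almost surely when the solution is a nondegenerate continuous function plus a small random perturbation. No statistical assumption is made about the rounding errors. We show that an error of order $N^2u$ evolves by a nonlinear diffusion equation. In two dimensions, with the update in correction form, this has two sharp consequences. First, for a Neumann problem with initial error of order $N^2u$, the null space error grows linearly on the scale of $N^2$ sweeps if the mean inconsistency of the equations exceeds $5/8$ of the mean unit in the last place of the solution. If the inconsistency is smaller, that error remains $O(N^2u)$ forever. Second, for a consistent problem and a distant continuous starting function, the final locally averaged residual is $\pm5/8$ of a unit in the last place, so the forward error has exact order $N^2u$.

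## 1. INTRODUCTION

The discrete Neumann problem is a standard example of a singular system that is solved by iteration. The iteration does not damp errors in the null space, so rounding errors might accumulate there indefinitely. Keller [14] noted that they accumulate at most linearly. Higham and Knight [9] made this quantitative, extending work of Woźniakowski [24] on nonsingular systems. Their forward error bound contains one term proportional to a condition number and another proportional to the number of iterations. They observed linear growth in one experiment, but not in their Neumann problem. Upper bounds cannot say when either term is really present.

Statistical models such as that of [10] do not settle the question, because near convergence the rounding errors are strongly dependent. The closest work that we know is that of Croci and Giles [5] on the heat equation. They bound the errors under rounding to nearest, show that the computation stagnates for small time steps, and prove much smaller bounds for stochastic rounding. Here we find the leading term of the actual error under rounding to nearest, for the Gauss-Seidel method on the model problems. We let the mesh size $1/N$ tend to zero with $N^2u\to0$, and we perturb the data slightly at random.

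Section 2 gives the assumptions. In Section 3 we associate a monotone graph with each way of evaluating the update. In Section 4 we show that the error, divided by $N^2u$, obeys in the limit a nonlinear diffusion equation defined by these graphs. Each graph vanishes on an interval $[-s_*,s_*]$. In Section 5 we compute $s_*$ for the correction form of the update; in two dimensions it is $5/8$. Section 6 shows that $s_*$ gives a sharp threshold for drift in the null space, and Section 7 shows that it determines the attainable accuracy. For consistent model problems in correction form, the condition number term of [9] is therefore attained in order of magnitude, while unbounded linear growth does not occur.

Several of our tools come from the theory of sandpiles [6, 11]. On a fixed point grid, the correction form is a variant of parallel chip-firing [17]. Narayan and Middleton [21] related a similar automaton with random phases to sandpiles. Scaling limits of stabilized sandpiles are proved in [1, 22], and our local comparisons follow the pattern of homogenization theory [3, 7]. Tropical polynomials, which we use in Lemma 3.1, appear in sandpile theory in [12, 13]. The number $5/8$ comes from the known mean sandpile height [15, 18, 23].

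A floating point iteration is not itself a sandpile, since the spacing of the numbers varies and intermediate sums are rounded. Outside Section 5 we use only that the update is monotone, odd, locally periodic and close to linear.

## 2. THEORETICAL BACKGROUND

Let $d\ge2$ and $\Omega=(0,1)^d$. Vectors are indexed by $p\in\{0,\dots,N\}^d$, and

$$(Ax)_p=2d\,x_p-\sum_{p'\sim p}x_{p'},$$

where the sum is over the $2d$ neighbors of $p$. In the *Neumann problem* all components are unknown, and a neighbor outside the grid is replaced by its mirror image. For $d=2$ this gives the singular matrix of [9, Section 8]. In the *Dirichlet problem* the boundary components are fixed. A sequence of vectors converges uniformly to a function $\chi$ if $\max_p|x_p-\chi(p/N)|\to0$.

A Gauss-Seidel sweep, in the natural or the red-black ordering, replaces each unknown $x_p$ by

$$\text{(D)}\quad \frac{b_p+\sum_{p'\sim p}x_{p'}}{2d}\qquad\text{or}\qquad \text{(C)}\quad x_p+\frac{b_p+\sum_{p'\sim p}(x_{p'}-x_p)}{2d}.$$

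We call these the direct form and the correction form. The sum in (D) may be taken in any fixed order, the same at all interior points. Every operation is rounded to nearest in binary arithmetic, with ties to even and without overflow or underflow. Our results for (C) also hold if the exact update is rounded once.

The unit roundoff $u=u_N$ satisfies $N^2u\to0$. Fix continuous functions $g$ and $f$ on $\overline\Omega$. Our nondegeneracy assumption is that the open set

$$\Omega_0=\{y\in\Omega:\ g(y)\ne0,\ \ j|g(y)|\text{ is not a power of 2 for }1\le j\le2d\}$$

has full measure. Put $\ell(y)=2^{\lfloor\log_2|g(y)|\rfloor+1}$, so that $u\ell(y)$ is the unit in the last place (ulp) of $g(y)$. The data are

$$x^*_p=g(p/N)+\sigma_N\omega_p,\qquad b_p=(Ax^*)_p+uf(p/N).\tag{2.1}$$

Here the $\omega_p$ are independent and uniform on $[0,1]$, $\sigma_N\to0$, and $\sigma_N/u\to\infty$. At Dirichlet boundary points we take $x_p^*=fl(g(p/N))$ instead. The vector $b$ is rounded for storage. The Neumann system is consistent when $f=0$, and in general its mean inconsistency is $u(\int_\Omega f+o(1))$.

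From the computed iterates $\widehat x_k$ we form the scaled error

$$e_N\Big(\frac pN,\frac k{dN^2}\Big)=\frac{(\widehat x_k-x^*)_p}{N^2u}.$$

Constants $c,C>0$ are independent of the grid size and may change from line to line.

**The computed update.** For real $\beta$, let $\mathcal F_p(x;\beta)$ be the computed value of (D) with $\beta$ in place of $b_p$. In case (C), let it be $fl((\beta+\sum x_{p'})/(2d))$. In both cases $\mathcal F_p$ is nondecreasing in all its arguments, and it is within $Cu$ of the exact update for bounded arguments. The value actually computed is

$$\mathcal F_p(x;b_p+\delta),\qquad|\delta|\le Cu\Big(|b_p|+\max_{p'\sim p}|x_{p'}-x_p|\Big).\tag{2.2}$$

Since $\|b\|_\infty\to0$, we have $\delta=o(u)$ whenever $x\to g$ uniformly.

Let $D\subset\Omega_0$ be a closed cube and let $\varepsilon=u\ell$, which is constant on $D$. If $x$ is close to $g$ and $\beta$ is small, a partial sum containing $j$ neighbors has the same exponent as $jg$. It is therefore rounded to a fixed grid, whose spacing is $\varepsilon$ times a power of 2 less than $4d$. Hence on $D$

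$$\mathcal F_p(x;\beta)=\varepsilon F_p(x/\varepsilon;\beta/\varepsilon),\tag{2.3}$$

where the *rule* $F$ performs the same operations on integer neighbor values, with these fixed grids. Only finitely many rules occur, and only one in case (C).

Let $q\ge8d$ be a power of 2. Each rule is integer valued, nondecreasing and odd. For integer vectors $Y$ and $z$ it satisfies

$$\Big|2dF_p(Y;\beta)-\beta-\sum_{p'\sim p}Y_{p'}\Big|\le C_1,\tag{2.4}$$

$$F_p\big(Y+qz;\ \beta+q(Az)_p\big)=F_p(Y;\beta)+qz_p.\tag{2.5}$$

Indeed, in (2.5) every quantity to be rounded is shifted by an even multiple of its grid spacing.

**Linear estimates.** Let $M$ be the lower triangular part of $A$ and let $G=I-M^{-1}A$. For both orderings, $\|G\|_\infty\le1$ and $\|M^{-1}\|_\infty\le2$. So while $ku=o(1)$, bounded starting vectors give bounded iterates, and

$$\widehat x_k-x^*=G^k(\widehat x_0-x^*)+O(ku).$$

We extend errors to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^d$ by even reflection in the Neumann case and by odd reflection in the Dirichlet case. Boundary conditions are always understood in this way. If $\chi$ is smooth on $\mathbb T$, then $G^k\chi-\chi=O(k/N^2)$. By density, $O(N)$ sweeps do not alter a continuous uniform limit of the error, whether scaled or unscaled.

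Let $\pi(p)=\sum p_i$ for the natural ordering, and let $\pi(p)$ be the parity of this sum for the red-black ordering. Put $X(p,2k+\pi(p))=(\widehat x_k)_p$. For $\tau\ge dN$, the value $X(p,\tau+1)$ is computed from the neighboring values $X(p',\tau)$. Thus $E=(X-x^*)/(N^2u)$ satisfies

$$E(\cdot,\tau+1)=PE(\cdot,\tau)+\frac{\zeta(\cdot,\tau)}{2dN^2},\qquad|\zeta|\le C,\tag{2.6}$$

where $P$ averages over neighbors. We write $t=\tau/(2dN^2)$, which equals $k/(dN^2)+O(1/N)$.

For matching parities, simple random walk satisfies [16]

$$\|P^\tau(p,\cdot)-P^{\tau'}(p',\cdot)\|_1\le C\,\frac{|p-p'|+|\tau-\tau'|^{1/2}}{\min(\tau,\tau')^{1/2}}.$$

On each parity class of the discrete torus it also mixes exponentially fast on the scale $N^2$. Summing over time gives the following fact.

(L) *The contribution of $\zeta$ to the solution of (2.6) is equicontinuous in $(p/N,t)$ and has bounded spatial oscillation, uniformly in time.*

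Suppose that $e_N(\cdot,0)$ converges uniformly to a continuous function $e_0$. By (L), every subsequence of $e_N$ has a further subsequence that converges uniformly on bounded time intervals. We call the resulting functions $e$ *limit errors*. Testing (2.6) against smooth functions shows that $e_t-\Delta e\in L^\infty$. In the same way, bounded vectors $w_N$ with $\|Aw_N\|_\infty=O(N^{-2})$ have subsequential uniform limits with bounded Laplacian.

If $e_t-\Delta e$ is bounded, then $e_t$ and $D^2e$ are locally in every $L^\nu$, $\nu<\infty$, for $t>0$ [19, Chapter VII]. Such a function has a second order parabolic Taylor expansion at almost every point [4]. We also need a minimum principle.

**LEMMA 2.1.** *Let $z$ be continuous, with $z_t-\Delta z$ bounded and $\max(z_t,-\Delta z)\ge\gamma>0$ almost everywhere. If its domain is $\overline\Omega\times[0,T]$, its minimum is attained on the parabolic boundary. If its domain is $\mathbb T\times[0,T]$, its minimum is attained at $t=0$.*

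*Proof.* Let $K=1+\|z_t-\Delta z\|_\infty/\gamma$. Put $a=1/K$ where $z_t\ge\gamma$, and $a=K$ elsewhere. Then $z_t-a\Delta z\ge0$, and Krylov's maximum principle for uniformly parabolic operators with measurable coefficients applies [19, Chapter VII]. On the torus, apply it to $z+\eta(|y|^2+2dKt)$ in large cylinders and let $\eta\to0$. ∎

## 3. A ROUNDED ITERATION ON THE LATTICE

Fix a rule $F$ and let $A$ act on $\mathbb Z^d$. Let $\theta_p$ be independent and uniform on $[0,q)$. For real $s$ and $v$ put

$$\beta=A\theta+s,\qquad V=v/(2d).$$

Let $B_L=[-L,L]^d\cap\mathbb Z^d$, with outer boundary $\partial B_L$. An integer valued function $Y$ on $(B_L\cup\partial B_L)\times\mathbb Z$ is a *supersolution* if

$$Y(p,\tau+1)\ge F_p(Y(\cdot,\tau);\beta_p)\qquad(p\in B_L,\ \tau\in\mathbb Z).\tag{3.1}$$

Subsolutions satisfy the reverse inequality. A minimum of supersolutions is a supersolution, and so is a supersolution shifted in time or increased by a multiple of $q$. By induction on $\tau$, a supersolution that dominates a subsolution initially and on the boundary dominates it thereafter.

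Let $\alpha_L^+(s,v)$ be the infimum of $\sup|Y(p,\tau)-V\tau|$ over supersolutions, and define $\alpha_L^-$ in the same way with subsolutions. Put

$$K^\pm=\{(s,v):\ \mathbb E\,\alpha_L^\pm(s,v)=o(L^2)\text{ as }L\to\infty\}.$$

We show that these two sets fill the plane and are separated by a monotone curve. The main step is that failures of (3.1) on a sparse set can be repaired cheaply. The repair must be integer valued, so we cannot obtain it by solving a Poisson equation.

**LEMMA 3.1.** *Suppose that $Y$ violates (3.1) only at sites in $S\subset B_L$, and by at most $K$. Then there is a supersolution $Y'$ with $Y\le Y'\le Y+C_KL|S|^{1/d}$. The mirror statement holds for subsolutions.*

*Proof.* Assume that $S\neq\emptyset$ and let $n=\lceil|S|^{1/d}\rceil$. Consider the equations

$$\sum_{a\in\{0,\dots,n\}^d}c_a(\lambda)\lambda^{a\cdot p}=0\qquad(p\in S)$$

over the field of rational functions of $\lambda$. There are more unknowns than equations, so there is a nonzero solution in polynomials $c_a$. Define

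$$H(p)=\max_{c_a\ne0}\,(a\cdot p+\deg c_a).$$

This function is convex and integer valued, and its oscillation on $B_L\cup\partial B_L$ is at most $CLn$.

For $p\in S$ the terms of highest degree must cancel, so the maximum is attained at two different slopes $a$ and $a'$. If $a_i\ne a_i'$, the second difference of $H$ at $p$ in direction $i$ is at least 1. Hence $-AH\ge1_S$ everywhere.

Take $z=K'(\max H-H)$ for a positive integer $K'$, and put $Y'=Y+qz$. By (2.5),

$$F_p(Y';\beta_p)=F_p(Y;\beta_p-q(Az)_p)+qz_p,\qquad Az\ge K'1_S.$$

Monotonicity gives (3.1) off $S$. If $qK'\ge2dK+2C_1$, then (2.4) gives it on $S$. ∎

If $Y$ is a supersolution, then by (2.4) the function $U=Y-V\tau-\theta$ satisfies $U(\cdot,\tau+1)\ge PU(\cdot,\tau)+(s-v-C_1)/(2d)$ in $B_L$. When $U$ is bounded, iteration gives

$$U(p,\tau)\ge\inf_{\partial B_L\times\mathbb Z}U+\frac{s-v-C_1}{2d}\,T_p.\tag{3.2}$$

Here $T_p\le CL^2$ is the mean exit time from $B_L$ of the random walk started at $p$, and $T_0\ge L^2$.

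**LEMMA 3.2.** *Among the supersolutions with $Y-V\tau$ bounded and $Y\ge V\tau$ on $\partial B_L$ there is a least one, $W_L$. It satisfies (3.1) with equality, equals $\lceil V\tau\rceil$ on $\partial B_L$, and obeys*

$$|W_L(p,0)|\le CL^2,\qquad|W_L(p,\tau)-V\tau-W_L(p,0)|\le q.\tag{3.3}$$

*If $v=0$ it is independent of $\tau$. If $Z$ is $\alpha_L^\pm$ or $W_L(p,0)$, then for each $\eta>0$ and all large $L$,*

$$\mathbb P(|Z-\mathbb EZ|>\eta L^2)\le\exp(-c_\eta L^d).\tag{3.4}$$

*Proof.* Lemma 3.1, applied to $\lceil V\tau\rceil$ with $S=B_L$, gives a member of the class below $V\tau+CL^2$. By (3.2), all members are above $V\tau-CL^2$. Their pointwise minimum $W_L$ is therefore in the class.

Replace the interior values of $W_L$ by the right-hand sides of (3.1), and its boundary values by $\lceil V\tau\rceil$. This gives a member of the class that is no larger, so equality holds. For every integer $j$, the function $W_L(p,\tau+j)-q\lfloor Vj/q\rfloor$ is also in the class. This proves (3.3) and the statement for $v=0$, and it follows that $\alpha^\pm_L\le CL^2$.

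Changing $k$ of the $\theta_p$ changes $\beta$ by a bounded amount at no more than $(2d+1)k$ sites. By Lemma 3.1, it changes $Z$ by at most $CLk^{1/d}$. A deviation of $\eta L^2$ above a median therefore requires Hamming distance at least $c\eta^dL^d$ from the set where $Z$ is at most that median. The bounded differences inequality [20], applied to this distance, makes such a deviation exponentially unlikely in $L^d$. Downward deviations are treated in the same way. Since $|Z|\le CL^2$, the mean and the median differ by $o(L^2)$. ∎

**THEOREM 3.3.** *There is an odd maximal monotone graph $\Phi$, with $|v-s|\le C_1$ for $v\in\Phi(s)$, such that the points above it form the interior of $K^+$ and the points below it form the interior of $K^-$. Moreover,*

$$\Phi^{-1}(0)=[-s_*,s_*],\qquad s_*=\sup\{s:(s,0)\in K^+\}\ge0.\tag{3.5}$$

*Proof.* We establish five properties.

(a) *$K^+\cup K^-=\mathbb R^2$.* If $\max_p|\mathbb EW_L(p,0)|=o(L^2)$, then (3.3), (3.4) and a union bound show that $(s,v)$ lies in both sets.

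Suppose instead that $\mathbb EW_L(p_L,0)\le-\gamma L^2$ for some $\gamma>0$, some points $p_L$, and infinitely many $L$. Fix such an $L$. For $a\in\mathbb Z^d$, let $W^a$ be the function of Lemma 3.2 for the box $a-p_L+B_L$, extended by $\lceil V\tau\rceil$ outside the box. Call $a$ *good* if $W^a(a,0)<-q$. The probability $\rho_L$ that a site is not good tends to zero along these $L$, by (3.4).

Put $Y=\min_aW^a$, so that $V\tau-CL^2\le Y\le\lceil V\tau\rceil$. If $Y(p,\tau+1)<\lceil V(\tau+1)\rceil$, the minimum is attained by a box containing $p$, and (3.1) holds at $(p,\tau)$. By (3.3) this is always the case at a good site. Otherwise (3.1) fails by at most a constant independent of $L$. Lemma 3.1 on $B_R$ and Jensen's inequality now give

$$\mathbb E\alpha_R^+\le CL^2+CR^2\rho_L^{1/d}.$$

Letting $R\to\infty$ and then $L\to\infty$ shows that $(s,v)\in K^+$. In the remaining case $\mathbb EW_L(p_L,0)\ge\gamma L^2$ infinitely often, and the same argument with $\max_aW^a$ gives $(s,v)\in K^-$.

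(b) *$K^-=-K^+$, and $K^+$ is preserved by decreasing $s$ or increasing $v$.* The first assertion follows from the oddness of $F$ and the symmetry $\theta\mapsto q-\theta$. Decreasing $s$ preserves (3.1). To increase $V$ to $V'$, add $q\lfloor(V'-V)\tau/q\rfloor$ to a supersolution.

(c) *If $(s,v)\in K^+$, then $v\ge s-C_1$.* This follows from (3.2) with $p=0$.

(d) *If $(s,v)\in K^+$, $(s',v')\in K^-$ and $s'<s$, then $v'\le v$.* Put $Q(p)=(s-s')|p|^2/(2d)$. Write $\theta+Q=qz+\theta'$ with $z$ integer valued and $0\le\theta'<q$. Then $\theta'$ has the same law as $\theta$, and

$$A\theta+s'=qAz+A\theta'+s.$$

By (2.5), with probability tending to one the right-hand side $A\theta+s'$ has both a supersolution $Q+V\tau+o(L^2)$ and a subsolution $V'\tau+o(L^2)$. If $v'>v$, their difference is at least $cL^2$ on the parabolic boundary of $B_L\times[-L^2,0]$, but is $o(L^2)$ at $(0,0)$. This contradicts comparison.

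(e) *If $(s,v)\in K^+$ for all $v>0$, then $(s,0)\in K^+$.* Let $0<V<1$, and let $Y$ be a supersolution within $\alpha_L^+(s,v)+1$ of $V\tau$. Replace it by

$$\min_j\big(Y(p,\tau+j)-q\lfloor Vj/q\rfloor\big).$$

This increases the deviation by at most $q$, and makes every time increment an integer in $[0,q]$. The increments have time average $V$, so at some step no more than $2V|B_L|$ sites move. Freeze $Y$ just before that step and subtract a suitable multiple of $q$. The result violates (3.1) only at the moving sites, and by at most $q$. Hence

$$\alpha_L^+(s,0)\le\alpha^+_L(s,v)+C+CL^2V^{1/d},$$

with $C$ independent of $V$. This proves (e).

Now put $\varphi(s)=\inf\{v:(s,v)\in K^+\}$ and $\Phi(s)=[\varphi(s-),\varphi(s+)]$. By (a)–(c), $\varphi$ is nondecreasing and $|\varphi(s)-s|\le C_1$. Points above the graph are interior to $K^+$, and points below it are interior to $K^-$. These interiors are disjoint by (d), so they are exactly the two sides of the graph. Thus $\Phi$ is odd by (b), and $\Phi^{-1}(0)$ is an interval $[-s_*,s_*]$. For $s>s_*$ we have $\varphi(s)>0$. For $s<s_*$ we have $\varphi(s)\le0$, and (e) gives $(s,0)\in K^+$. ∎

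## 4. FORWARD ERROR ANALYSIS

For $y\in\Omega_0$, let $\Phi_y$ and $s_*(y)$ belong to the rule in force at $y$. Define

$$\Psi(y,r)=\ell(y)\,\Phi_y(r/\ell(y)),\qquad m(y)=s_*(y)\ell(y).$$

Then $|\Psi(y,r)-r|\le C$, and $\Psi(y,r)=\{0\}$ for $|r|<m(y)$. For each $\gamma>0$ there is a constant $c(\gamma)>0$ such that

$$r\ge m(y)+\gamma\quad\Longrightarrow\quad\min\Psi(y,r)\ge c(\gamma).\tag{4.1}$$

This holds because each of the finitely many graphs satisfies $\min\Phi(s)\ge cs$ for $s\ge s_*+\gamma/\max\ell$.

The randomness of the data is used only in the next lemma.

**LEMMA 4.1.** *With probability one, the following holds for every closed cube $D\subset\Omega_0$, quadratic polynomial $Q$, number $\gamma\ge0$, and point $(s,v)\in K^+$ for the rule on $D$, provided that $\Delta Q+f+\gamma<\ell s$ on $D$. On any bounded time interval there are, for large $N$, floating point arrays $Y$ over $D$ such that*

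$$Y(p,\tau+1)\ge\mathcal F_p(Y(\cdot,\tau);b_p+\gamma u),\qquad\frac{Y-x^*}{N^2u}\to Q+\ell vt\quad\text{uniformly}.$$

*If $v=0$, then $Y$ can be chosen independent of $\tau$. The mirror statement holds for $K^-$.*

*Proof.* First let $D$, $Q$, $s$ and $v$ be rational. On a slightly larger lattice cube write

$$\big(x_p^*+N^2uQ(p/N)\big)/\varepsilon=qz_p+\theta_p,\qquad z_p\in\mathbb Z,\quad0\le\theta_p<q.$$

The joint density of the $\theta_p$, relative to the uniform law, is at most

$$(1+q\varepsilon/\sigma_N)^{(N+1)^d}=\exp(o(N^d)).$$

By (3.4) and the Borel-Cantelli lemma, almost surely there are supersolutions $Y_0=V\tau+o(N^2)$ for the right-hand side $A\theta+s$. If $v=0$, we replace $Y_0$ by its minimum over $\tau$. Now

$$(b+\gamma u)/\varepsilon=qAz+A\theta+(\Delta Q+f+\gamma)/\ell\le qAz+A\theta+s.$$

By (2.3) and (2.5), the array $Y=\varepsilon(qz+Y_0)$ has the required properties.

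Only countably many events have been used. In the general case, enlarge $D$, decrease $s$, approximate $Q$, and approximate $v$ from above if it is irrational. Then take a diagonal sequence. ∎

From now on we work on this event of probability one. The results then hold for all starting vectors and along any subsequence of values of $N$. In the Neumann case they also hold with $x^*$ replaced by $x^*+c_N\mathbf 1$, where $c_N\to0$ is any multiple of $qu\max\ell$, because this changes neither $b$ nor $\theta$.

By a *solution* of

$$e_t\in\Psi(y,\Delta e+f),\qquad e(\cdot,0)=e_0,\tag{4.2}$$

we mean a continuous function whose reflection to $\mathbb T$ has $e_t-\Delta e\in L^\infty$ and which satisfies the inclusion almost everywhere in $\Omega\times(0,\infty)$. In exact arithmetic the corresponding equation is $e_t=\Delta e+f$.

**THEOREM 4.2.** *Under the assumptions of Section 2, the following holds almost surely for either form of the update. If $e_N(\cdot,0)$ converges uniformly to a continuous function $e_0$, then every limit error solves (4.2). The solution is unique in the Dirichlet case, and unique up to an additive function of $t$ in the Neumann case.*

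*Proof.* Let $e$ be a limit error. At almost every $(y_0,t_0)$ we have $y_0\in\Omega_0$ and

$$e(y,t)=Q(y)+a(t-t_0)+o(|y-y_0|^2+|t-t_0|),$$

where $Q$ is quadratic, $a=e_t(y_0,t_0)$, and $\Delta Q=\Delta e(y_0,t_0)$.

Suppose that $(\Delta Q+f(y_0),a)/\ell$ lies above the graph of $\Phi_{y_0}$, and hence in the interior of $K^+$. Choose $\gamma>0$ small. On a small cube about $y_0$, and for any $\eta$, Lemma 4.1 supplies supersolutions for $b+\gamma u$ with scaled limit

$$Q(y)+\gamma|y-y_0|^2+(a-\gamma)(t-t_0)-\eta.$$

Choose $\rho$ small and then $\eta>0$ small. This function exceeds $e$ on the parabolic boundary of the cylinder $\|y-y_0\|_\infty\le\rho$, $t_0-\rho^2\le t\le t_0$. By (2.2) and monotonicity, the supersolutions dominate $X$ throughout the cylinder for large $N$. But their limit at $(y_0,t_0)$ is $e(y_0,t_0)-\eta$, a contradiction. Points below the graph are excluded in the same way.

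If $z$ is the difference of two solutions, monotonicity of $\Psi$ gives $z_t\Delta z\ge0$. Since $z(\cdot,0)=0$ and $z_t-\Delta z$ is bounded, both $z_t$ and $\Delta z$ are square integrable up to $t=0$. Therefore

$$\tfrac12\|\nabla z(T)\|_2^2=-\int_0^T\!\!\int_\Omega z_t\Delta z\le0.\qquad∎$$

We record one regularity property. Let $j(y,\cdot)\ge0$ be the convex primitive of $\Psi(y,\cdot)$ that vanishes at zero. Put $r=\Delta e+f$ and $J(t)=\int_\Omega j(y,r(y,t))\,dy$. For almost every $t$, convexity gives

$$\tfrac12\|\nabla(e(t+h)-e(t))\|_2^2=\int_t^{t+h}\!\!\int_\Omega e_t(t')\,\big(r(t)-r(t')\big)\,dy\,dt'\le\int_0^h\big(J(t)-J(t+t')\big)\,dt'.$$

Integrate over $t\in[t_0,T]$, where $t_0$ is a Lebesgue point of $J$. The right-hand side telescopes to at most $Ch^2$. Hence every solution satisfies

$$\nabla e_t\in L^2(\Omega\times(t_0,T))\qquad(0<t_0<T).\tag{4.3}$$

## 5. THE STAGNATION THRESHOLD

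Let $\xi_d\ge1$ be the looping constant of $\mathbb Z^d$: the expected number of neighbors of the origin on the infinite loop-erased random walk from the origin. It is known that $\xi_2=5/4$ [15, 23].

We use two facts about sandpiles on $B=B_L$. A vector $n\in\{0,\dots,2d-1\}^B$ is *recurrent* if every nonempty $S\subset B$ contains a site $p$ with $n_p\ge\deg_S(p)$, where $\deg_S(p)$ counts the neighbors of $p$ in $S$. Let $A_B$ be the principal submatrix of $A$ on $B$. First, each class of $\mathbb Z^B/A_B\mathbb Z^B$ contains exactly one recurrent vector [6, 11]. Second, for a uniformly chosen recurrent vector [18, Theorem 1 and Lemma 8],

$$\frac1{|B|}\sum_p\mathbb En_p\to d+\frac{\xi_d-1}2\qquad(L\to\infty).\tag{5.1}$$

**THEOREM 5.1.** *For the correction form, $s_*=\xi_d/2$. In particular, $s_*=5/8$ when $d=2$.*

*Proof.* Take $v=0$, and let $W=W_L$ and $r=\beta-AW$. Almost surely no $\beta_p$ is an integer, so no ties occur. A time independent function is then a supersolution exactly when its residual is less than $d$ at every site. Equality in (3.1) gives $|r_p|<d$.

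By minimality, $W-1_S$ is not a supersolution for any nonempty $S\subset B$. Hence $r_p+2d-\deg_S(p)>d$ for some $p\in S$. This says that $n=\lfloor r\rfloor+d$ is recurrent.

Given the values of $\theta$ outside $B$, the vector $\beta$ is uniform modulo $A_B\mathbb Z^B$. So the class of $\lfloor\beta\rfloor+d$, which is the class of $n$, is uniform. The fractional part of $r_p$ is that of $\beta_p$ and has mean $1/2$. By (5.1), the average of $\mathbb Er_p$ tends to $\xi_d/2$. Since $\mathbb E\beta_p=s$, the function $\overline W=\mathbb EW$ satisfies

$$\sum_{p\in B,\ p'\notin B,\ p'\sim p}\overline W(p)=\sum_{p\in B}(A\overline W)_p=|B|\Big(s-\frac{\xi_d}2+o(1)\Big).\tag{5.2}$$

Also $\overline W=0$ on $\partial B$, and $|A\overline W|\le|s|+d$.

Suppose that $\overline W\le\eta L^2$ with $0<\eta<1$, and put $h=\lceil\sqrt\eta L\rceil$. At distance $i\le h$ from a face of $\partial B$, the discrete maximum principle gives

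$$\overline W\le\eta L^2i/h+(|s|+d)\,i(h-i)/2.$$

Taking $i=1$ bounds the left-hand side of (5.2) above by $C\sqrt\eta L^d$ for large $L$. Thus $\overline W\le o(L^2)$ implies $s\le\xi_d/2$. Similarly, $\overline W\ge-o(L^2)$ implies $s\ge\xi_d/2$.

If $(s,0)\in K^+$, minimality gives $W\le2\alpha_L^++C$, so the first case applies. If $(s,0)\notin K^+$, part (a) of the proof of Theorem 3.3 shows that the second case applies. The result follows from (3.5). ∎

## 6. THE ERROR IN THE NULL SPACE

Theorem 4.2 covers $O(N^2)$ sweeps, so it does not exclude a slower drift. To exclude drift altogether we construct vectors that the computed iterates can never cross.

**LEMMA 6.1.** *Let $\psi$ satisfy the boundary conditions and have bounded Laplacian, with $\Delta\psi+f\le m-2\gamma$ almost everywhere for some $\gamma>0$. For any constant $c$ and large $N$ there are floating point vectors $W$ such that $\mathcal F_p(W;b_p+\gamma u)\le W_p$ at every unknown, and $(W-x^*)/(N^2u)\to\psi+c$ uniformly.*

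*Proof.* Solve the discrete Poisson equation on the torus whose data are the cell averages of $\Delta\psi$, choosing the same mean as $\psi$. This gives $\psi_N\to\psi$ with $\|A\psi_N\|_\infty=O(N^{-2})$. Put

$$Z^-=fl\big(x^*+N^2u(\psi_N+c)\big),\qquad Z^+=fl\big(x^*+N^2u(\psi_N+c+1)\big).$$

Then $|A(Z^\pm-x^*)|\le Cu$. On floating point vectors between $Z^-$ and $Z^+$, define the monotone map

$$\mathcal T(x)_p=\operatorname{median}\big(Z_p^-,\ \mathcal F_p(x;b_p+\gamma u),\ Z_p^+\big),$$

keeping any Dirichlet boundary values equal to those of $Z^-$. By Tarski's theorem, $\mathcal T$ has a least fixed point $W$, and $W\le x$ whenever $\mathcal T(x)\le x$.

We have $|A(W-x^*)|\le Cu$. This is clear where $W_p$ equals its update. Where $W_p=Z_p^-$ exceeds its update,

$$-Cu\le(A(W-x^*))_p\le(A(Z^--x^*))_p\le Cu,$$

and the upper obstacle is treated in the same way. So it suffices to consider a subsequential uniform limit $w\ge\psi+c$ of $(W-x^*)/(N^2u)$. It has bounded Laplacian and satisfies the same boundary conditions as $\psi+c$.

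We claim that $\Delta w+f\ge m-\gamma$ almost everywhere on $\{w>\psi+c\}$. Otherwise this fails at some point $y_0\in\Omega_0$ of that set where $w$ has a quadratic Taylor polynomial $Q$. By (3.5) and Lemma 4.1, there are time independent supersolutions $Y$ on a small cube about $y_0$ with scaled limit $Q+\eta|y-y_0|^2-\eta'$. For suitable small $\eta,\eta'>0$, this limit is above $w$ on the boundary of the cube, below $w$ at $y_0$, and above $\psi+c$ throughout. Replacing $W$ by $\min(W,Y)$ in the cube gives a smaller vector $x$ with $\mathcal T(x)\le x$. This contradiction proves the claim.

Thus $\Delta(w-\psi)\ge\gamma$ wherever $w-\psi-c$ is positive, so this function has no positive maximum. Hence $w=\psi+c$. In particular $W<Z^+$ for large $N$, and the fixed point equation gives the required inequality. ∎

**THEOREM 6.2.** *Under the hypotheses of Theorem 4.2, let $e$ be a limit error and let $\mu=\int_\Omega m$. Almost surely the following hold.*

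*(a) In the Neumann case with $|\int_\Omega f|>\mu$, there are $c,C>0$ such that*

$$\operatorname{sign}\Big(\int_\Omega f\Big)\,e(y,t)\ge ct-C\qquad\text{for all }y,t.$$

*(b) In the Neumann case with $|\int_\Omega f|<\mu$, and in the Dirichlet case, $e(\cdot,t)$ converges uniformly as $t\to\infty$ to a function $e_\infty$ with $|\Delta e_\infty+f|\le m$. Along the subsequence defining $e$,*

$$\sup_{k\ge0}\,\max_p\Big|\frac{(\widehat x_k-x^*)_p}{N^2u}-e\Big(\frac pN,\frac k{dN^2}\Big)\Big|\to0.\tag{6.1}$$

*If also $m>0$ almost everywhere, as holds for the correction form, then $e$ is unique and (6.1) holds along the whole sequence.*

*Proof.* (a) By symmetry suppose that $2\gamma=\int f-\mu>0$. Solve the Neumann problem $\Delta\psi+f=m+2\gamma$, and put $z=e-\psi-c(\gamma)t/2$. By (4.1), at almost every point either $\Delta z\le-\gamma$ or $z_t\ge c(\gamma)/2$. Lemma 2.1 shows that $z$ is bounded below.

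(b) Choose $\psi_0$ satisfying the boundary conditions, with $r_0=\Delta\psi_0+f$ and $|r_0|\le m$. We can take $r_0=m\int f/\mu$ in the Neumann case and $r_0=0$ in the Dirichlet case. With $r=\Delta e+f$,

$$-\frac d{dt}\,\tfrac12\|\nabla(e-\psi_0)\|_2^2=\int_\Omega e_t(r-r_0)\ge\int_\Omega|e_t|\,(|r|-m)_+.$$

The right-hand side is therefore integrable over $t\ge1$. By (4.1), $(|r|-m)_+\to0$ in $L^1$ along some sequence of times tending to infinity. The functions $e(\cdot,t)$, $t\ge1$, are equicontinuous, since $e_t-\Delta e$ is bounded. Consequently, for every $\eta>0$ there are a time $T$ and a function $e_*$ satisfying the boundary conditions such that

$$|\Delta e_*+f|\le m,\qquad\|e(\cdot,T)-e_*\|_\infty\le\eta.$$

Solve $\Delta\psi_1+f=m-\gamma_0$, where $\gamma_0=\mu-\int f>0$ in the Neumann case and $\gamma_0=1$ in the Dirichlet case. For small $\lambda>0$, the function $\psi=(1-\lambda)e_*+\lambda\psi_1$ is within $\eta$ of $e_*$ and satisfies $\Delta\psi+f\le m-\lambda\gamma_0$. Lemma 6.1 with $c=3\eta$ gives a vector $W^+$ that lies above the iterate at time $T$. The mirror construction gives a vector $W^-$ below it.

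Between these vectors we have $\delta=o(u)$ in (2.2). By monotonicity, for large $N$ no update can leave the interval $[W^-,W^+]$. All later scaled errors are therefore within $4\eta+o(1)$ of $e_*$, and $e(\cdot,t)$ is within $4\eta$ of $e_*$ for $t\ge T$. Since $\eta$ is arbitrary, this proves (6.1) and the convergence as $t\to\infty$.

For uniqueness, suppose that two Neumann solutions differ by $c(t)$, with $c'(t)\ne0$ on a set of positive measure. At almost every such time, their time derivatives are distinct elements of the same interval $\Psi(y,r)$. If $m>0$ almost everywhere, this forces $|r|\ge m$. The average of the two derivatives then has the sign of $r$ and modulus at least $|c'(t)|/2$. By (4.3) this average is in $H^1(\Omega)$, so its sign is constant. Hence $|\int f|=|\int r|\ge\mu$, a contradiction. ∎

For the correction form in two dimensions, $u\mu$ is $5/8$ of the mean ulp of the solution. In exact arithmetic any inconsistency causes unbounded drift. Below this threshold, rounding to nearest stops the drift.

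## 7. ATTAINABLE ACCURACY

We now take $f=0$. Theorem 6.2 says that $|\Delta e_\infty|\le m$. The next lemma shows that strict inequality can hold only where the residual has kept its earlier value. It is an analogue of the nonincrease of the mushy region in the Stefan problem [8].

**LEMMA 7.1.** *In Theorem 6.2(b), let $f=0$. For almost every $t_0>0$, we have $\Delta e_\infty=\Delta e(\cdot,t_0)$ almost everywhere on $\{|\Delta e_\infty|<m\}$.*

*Proof.* Take $t_0$ with $r_0=\Delta e(t_0)\in L^2$. Starting from $e^0=e(t_0)$, consider the implicit Euler scheme

$$e^{n+1}=e^n+hw_{n+1},\qquad w_{n+1}\in\Psi(\cdot,r_{n+1}),\qquad r_n=\Delta e^n.$$

Each step can be solved, for any $H^1$ datum, by minimizing $\|\nabla(e^n+hw)\|_2^2/(2h)+\int j^*(y,w)$, where $j^*$ is the convex conjugate of $j$. Thus (4.2) is governed by a maximal monotone operator in $H^1/\mathbb R$ or $H_0^1$, with norm $\|\nabla\cdot\|_2$. By (4.3), $e$ is a strong solution. The Euler approximations therefore converge to $e$ in this norm as $h\to0$, uniformly on bounded time intervals [2].

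Each $w_n$ lies in $H^2$, and $r_{n+1}-r_n=h\Delta w_{n+1}$. On the set $\{|r_{n+1}|<m\}$ we have $w_{n+1}=0$, and so $\Delta w_{n+1}=0$ almost everywhere there. By induction, almost everywhere

$$|r_n|\ge m\quad\text{or}\quad r_n=r_0.\tag{7.1}$$

This alternative is preserved by strong $L^1_{\rm loc}$ limits. It remains to prove compactness on the open set $\{y\in\Omega_0:m>0\}$, first as $h\to0$ and then as $t\to\infty$.

Convexity gives

$$h\|\nabla w_{n+1}\|_2^2\le\int j(y,r_n)-\int j(y,r_{n+1}),\qquad 2h\int m|w_{n+1}|\le\|\nabla e^n\|_2^2-\|\nabla e^{n+1}\|_2^2.\tag{7.2}$$

In particular, the $r_n$ are bounded in $L^2$. Let $\kappa\ge0$ be a smooth cutoff supported in a ball on which $m>0$ and $\Psi$ is independent of $y$. Let $\delta_a$ denote the difference between a function and its translate by a small vector $a$.

Where $\delta_aw_{n+1}\ne0$, monotonicity shows that $\delta_ar_{n+1}$ has the same sign or vanishes. Where $\delta_aw_{n+1}=0$, we have $\delta_ar_{n+1}=\delta_ar_n$ almost everywhere. Kato's inequality therefore gives

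$$|\delta_ar_{n+1}|\le|\delta_ar_n|+h\Delta|\delta_aw_{n+1}|$$

near the support of $\kappa$. Test this against $\kappa$ and sum up to time $t=t_0+nh$. Use the first inequality in (7.2) before a time $T\le t$, and the second after it. As $h\to0$ we obtain

$$\int\kappa|\delta_ar_n|\le\int\kappa|\delta_ar_0|+C|a|\sqrt T+C\big(\|\nabla e(T)\|_2^2-\|\nabla e(t)\|_2^2\big)+o(1).$$

Taking $T=t$ gives compactness as $h\to0$. Since $\|\nabla e(t)\|_2$ decreases to a limit, the third term is uniformly small for large $T$. This gives compactness of $\Delta e(t)$ as $t\to\infty$. Hence (7.1) passes to $\Delta e_\infty$. ∎

**THEOREM 7.2.** *Make the assumptions of Section 2, with $f=0$. Let $\widehat x_0$ converge uniformly to a continuous function $g_0\not\equiv g$. In the Dirichlet case assume that $g_0=g$ on $\partial\Omega$. In the Neumann case assume that $\int g_0=\int g$ and $\mu>0$; the latter always holds for the correction form. Let $k_N$ satisfy*

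$$k_N\big/\big(N^2\log(1/(N^2u))\big)\to\infty.$$

*Then almost surely:*

*(a) $\sup_{k\ge k_N}\|\widehat x_k-\widehat x_{k_N}\|_\infty=o(N^2u)$.*

*(b) The errors $(\widehat x_{k_N}-x^*)/(N^2u)$, with their means removed in the Neumann case, are relatively compact under uniform convergence. Every limit $e_\infty$ satisfies*

$$|\Delta e_\infty|=m\quad\text{almost everywhere}.$$

*(c) In the Dirichlet case, suppose that $I=\int(g_0-g)\prod_i\sin\pi y_i\ne0$. Then these errors converge to $\operatorname{sign}(I)\,\psi$, where $-\Delta\psi=m$ and $\psi=0$ on $\partial\Omega$.*

*Proof.* Choose an eigenvalue of $-\Delta$ at which $g_0-g$ has a nonzero component. Let $\mathcal V$ be the finite dimensional span of the nonconstant eigenfunctions with eigenvalues no larger than this one. Fix a large number $a$.

Expand the homogeneous part of the solution of (2.6) in trigonometric modes. Its component in $\mathcal V$ initially has $L^2$ norm of order $1/(N^2u)$. This norm falls to $a+o(1)$ at a step $\tau_N$ of exact order $N^2\log(1/(N^2u))$. The higher modes are then $o(1)$ uniformly, because $\tau_N/N^2\to\infty$ and they decay at strictly greater rates.

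In the Neumann case the constant part of the unscaled error is $o(1)+O(\tau_Nu)=o(1)$. We absorb it into $x^*$, as permitted after Lemma 4.1. By (L), along a subsequence the scaled error at sweep $\lfloor\tau_N/2\rfloor$ tends to

$$e_0=a\chi+R,\qquad\chi\in\mathcal V,\quad\|\chi\|_2=1,$$

where $R$ lies in a compact subset of $C(\overline\Omega)$ that is independent of $a$.

Restart the analysis at this sweep. Since $(k_N-\tau_N/2)/N^2\to\infty$, Theorem 6.2(b) proves (a) and the compactness in (b). It also shows that a given limit $e_\infty$ is, up to a constant, the final state of such a restarted solution $e$, for every choice of $a$.

The function $e-a\exp(t\Delta)\chi$ solves a heat equation whose initial value and forcing are bounded independently of $a$. Its Laplacian is therefore bounded in $L^2(\Omega\times(1,2))$, independently of $a$. We can choose $t_0\in(1,2)$ for which Lemma 7.1 applies and

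$$\|\Delta e(t_0)-a\Delta\exp(t_0\Delta)\chi\|_2\le C.$$

The functions $\Delta\exp(t_0\Delta)\chi$ range over a compact set of nonzero trigonometric polynomials. So the measure of $\{|\Delta e(t_0)|\le\max m\}$ tends to zero as $a\to\infty$. By Lemma 7.1, this set contains $\{|\Delta e_\infty|<m\}$ up to a null set. This proves (b).

For (c), suppose that $I>0$. We can take $\mathcal V$ to be spanned by the principal eigenfunction, and then $\chi>0$ in $\Omega$. The functions $R$ and $\psi$ are equicontinuous and vanish on the boundary. Thus, for any $\eta>0$, we have $e_0\ge\psi-\eta$ when $a$ is large.

Where $e_t<0$ we have $\Delta e\le-m=\Delta\psi$. Lemma 2.1 therefore applies to $e-\psi+\gamma(t-y_1^2)$ for every $\gamma>0$. Letting $\gamma\to0$ gives $e\ge\psi-\eta$, and hence $e_\infty\ge\psi$. The reverse inequality follows from $-\Delta e_\infty\le m$ and the maximum principle. The case $I<0$ is symmetric. ∎

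Along the subsequences in (b), the scaled residual $(b-A\widehat x_{k_N})/u$ converges to $\Delta e_\infty$ in the sense of distributions. For the correction form in two dimensions, the locally averaged residual is therefore $\pm5/8$ ulp almost everywhere. No limit $e_\infty$ is constant, so the distance from $\widehat x_{k_N}$ to the solution set, in the $\infty$-norm, has exact order $N^2u$.

As an example, take the Dirichlet problem on the square with $1<g<2$, in correction form and under the hypotheses of (c). The solution of $-\Delta\psi=1$ has maximum $0.0736\ldots$, so the largest final error is asymptotic to $0.046\ldots\times N^2$ ulps. A stagnant iterate can have residuals of up to 2 ulps. The actual error is thus asymptotically $5/16$ of the corresponding worst case bound.

## 8. CONCLUDING REMARKS

The limit equation, the drift threshold and the description of the final error apply to both forms of the update, with all intermediate roundings included. We have evaluated $s_*$ only for the correction form. For the direct form it is characterized by (3.5), but we have not shown that it is positive. The absence of drift for consistent Neumann problems is therefore established for the correction form, and for the direct form only on the condition that $\mu>0$.

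Our theorems give no rate of convergence in $N$. The proofs use monotonicity of the update and the integer coefficients of the model problem, so they do not cover overrelaxation or general variable coefficients.
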